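# Reflections by Quotients: Short Proofs for Linear Abstractions of Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Kincaid proved that every transition formula of linear integer arithmetic has a computable best abstraction among deterministic affine transition systems, and also among those with rational spectrum. We give a shorter proof: take the affine hull, then quotient by two explicit subspaces. The second quotient preserves determinism, so the alternation in the original algorithm is unnecessary. We also reprove their second main result, without closed forms for matrix powers: for a rational matrix with integer eigenvalues, the integer initial states whose orbits eventually stay inside a linear integer arithmetic guard are effectively definable in that arithmetic. Their sound and monotone conditional termination analysis follows.

## 1 Introduction

Much is known about the termination of loops of the form

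$$\textbf{while } G(\mathbf x)\ \textbf{ do }\ \mathbf x := A\mathbf x+\mathbf b .$$

Zhu and Kincaid [16] made this knowledge applicable to any loop described in linear integer arithmetic. They replace the loop by its best deterministic affine model with rational spectrum, called its *reflection*, and then determine the states from which the model eventually stays inside the guard.

Their construction of the reflection works with spaces of linear functionals. It uses a simulation lemma for double duals, a greatest fixpoint, bases of generalized left eigenvectors, a loop that alternates spectral abstraction with determinization, and a final argument that undoes homogenization. This paper asks instead which vectors every abstraction must send to zero. There are two kinds: those produced by nondeterminism, and those on which the dynamics has no rational eigenvalue. Factoring out each kind once gives the reflection.

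**Example 1.** Consider the following loop, modelled on the opening example of [16]. The symbol $*$ denotes an arbitrary integer.

$$\textbf{while } x\ge u\ \textbf{ do }\ (x,z,u,v,w):=(x-z-u+v,\ z,\ v,\ u+v,\ *).$$

Two runs from the same state can differ only in $w$, so we first factor out the $w$-axis. The remaining map has characteristic polynomial $(X-1)^2(X^2-X-1)$. The factor without rational roots belongs to the plane $z=0,\ x=u$, which we factor out next. In the coordinates $a=x-u$ and $b=z$, the result is

$$a'=a-b,\qquad b'=b,$$

and the guard becomes $a\ge0$. The successive differences of $a$ are $-b$ and $0$. The eventual sign of $a$ is therefore the sign of the last nonzero entry of $(a,-b)$. Hence the loop terminates whenever $z>0\lor(z=0\land x<u)$.

Section 2 fixes the definitions. Section 3 proves the reflection theorem [16, Section 3, Theorem 1 and Corollary 1]. Section 4 proves the theorem on characteristic sequences [16, Theorem 2] for integer initial states. The printed statement of that theorem mentions rational initial states, and Remark 1 shows that it cannot hold for all of them. Section 5 derives the termination analysis, and Section 6 discusses earlier work. No result of [16] is assumed.

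## 2 Preliminaries

All linear spaces are finite-dimensional over $\mathbb Q$. The **spectrum** of a linear map is its set of complex eigenvalues. We use the Cayley–Hamilton theorem, and the fact that the eigenvalues of a polynomial $p(f)$ are the values of $p$ at the eigenvalues of $f$.

**Linear integer arithmetic** (LIA) has effective quantifier elimination [5]: over $\mathbb Z$, every formula is equivalent to a computable Boolean combination of atoms $t\ge0$ and $d\mid t$. Here $t$ is an affine term with integer coefficients and $d$ is a positive integer. In particular, satisfiability is decidable. A formula *holds* at a rational vector if the vector is integral and satisfies it.

### 2.1 Transition systems

We follow the terminology of [16]. A **transition system** $T$ consists of a linear space $S_T$ and a relation $R_T\subseteq S_T\times S_T$, written $x\to x'$. It is

- **linear** if $R_T$ is a subspace;
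- **affine** if $R_T$ is empty or a translate of a subspace;
- **deterministic** if each state has at most one successor.

A **DATS** is a deterministic affine transition system. A **transition formula** is an LIA formula $F(\mathbf x,\mathbf x')$ in $2n$ variables. We view it as the system on $\mathbb Q^n$ whose transitions are its integer models.

A **simulation** $s:T\to U$ is a linear map $S_T\to S_U$ that carries transitions to transitions. Let $\mathbf C$ be a class of systems. A **$\mathbf C$-reflection** of $T$ is a simulation $s:T\to U$ with $U\in\mathbf C$ such that every simulation from $T$ to a member of $\mathbf C$ equals $\sigma\circ s$ for a unique simulation $\sigma$. Reflections compose: if $\mathbf C'\subseteq\mathbf C$, then a $\mathbf C$-reflection followed by a $\mathbf C'$-reflection is a $\mathbf C'$-reflection.

### 2.2 Differences and spectrum

For an affine system $T$, write $x\rightsquigarrow x'$ if $(x,x')$ is the difference of two transitions. If there are no transitions, put only $0\rightsquigarrow0$. This **difference relation** is a linear subspace of $S_T\times S_T$, and simulations between affine systems preserve it. The system is deterministic exactly when $0\rightsquigarrow y$ implies $y=0$.

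For a DATS $T$, the relation $\rightsquigarrow$ is thus a partial linear map. Let $W_T$ be the subspace of vectors that start an infinite $\rightsquigarrow$-path. Then $\rightsquigarrow$ restricts to a linear map

$$f_T:W_T\to W_T .$$

Both are computable. The vectors that start a path of length $i$ form a descending chain of subspaces $D_i$, where $D_{i+1}$ is the set of predecessors of $D_i$. So $D_n=D_{n+1}$ for $n=\dim S_T$. Every vector of $D_n$ then has a successor in $D_n$, and $W_T=D_n$.

A **$\mathbb Q$-DATS** is a DATS for which $f_T$ has rational spectrum.

This is the same class as in [16]. There, empty systems are included, and for nonempty $T$ the condition is imposed on the **homogenization** $\hat T$. This is the linear system on $S_T\times\mathbb Q$ spanned by the steps $(x,1)\to(x',1)$ with $x\to x'$. Its steps preserve the last coordinate, and those with last coordinate $0$ are exactly the $\rightsquigarrow$-steps of $T$. So $\hat T$ is deterministic, and $f_{\hat T}$ acts as $f_T$ on $W_T\times\{0\}$ and as the identity modulo that subspace. The two spectra therefore differ at most by the eigenvalue $1$.

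## 3 Linear abstractions as quotients

**Theorem 1.** *Every transition formula, and every affine transition system, has a computable DATS-reflection and a computable $\mathbb Q$-DATS-reflection. For a linear system, both reflections are linear.*

We prove the theorem by composing three reflections:

$$F\ \xrightarrow{\ \text{Lemma 1}\ }\ T\ \xrightarrow{\ \text{Lemma 3}\ }\ T/N\ \xrightarrow{\ \text{Lemma 4}\ }\ (T/N)/K .$$

### 3.1 The affine hull

The first step is the same as in [16], and its algorithm is that of Reps, Sagiv and Yorsh [13].

**Lemma 1.** *The affine hull of the transitions of a transition formula $F$ is computable. With the identity map, it is a reflection of $F$ among affine systems.*

*Proof.* Start with the empty set. While $F$ has a model outside the current affine hull, add that model. Each addition raises the dimension, so this terminates. If $s:F\to U$ is a simulation and $U$ is affine, then the preimage of $R_U$ is affine and contains $R_F$. It therefore contains the hull. ∎

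### 3.2 Reflections via quotients

Let $T$ be affine, let $K\subseteq S_T$ be a subspace, and let $\pi:S_T\to S_T/K$ be the quotient map. Define $T/K$ to have the transitions $\pi x\to\pi x'$ for $x\to x'$ in $T$. It is affine, and it is linear if $T$ is. Its difference relation is the image of that of $T$.

Call $K$ **closed** if $x\in K$ and $x\rightsquigarrow x'$ imply $x'\in K$.

**Lemma 2.** *If $K$ is closed, then $T/K$ is a DATS, and every simulation $s:T\to U$ with $s(K)=0$ equals $\sigma\circ\pi$ for a unique simulation $\sigma$.*

*Proof.* Suppose $x\to x'$ and $y\to y'$ with $x-y\in K$. Then $x-y\rightsquigarrow x'-y'$, so $x'-y'\in K$. This proves determinism. The unique linear map $\sigma$ with $s=\sigma\circ\pi$ sends the image of a transition $x\to x'$ to $sx\to sx'$, so it is a simulation. ∎

### 3.3 Removing nondeterminism

**Lemma 3.** *Let $T$ be affine, and let $N$ be the set of vectors reachable from $0$ by $\rightsquigarrow$. Then $N$ is a computable subspace, and $T\to T/N$ is a DATS-reflection.*

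*Proof.* Put $N_0=\{0\}$, and let $N_{i+1}$ be the set of $\rightsquigarrow$-successors of $N_i$. These subspaces increase because $0\rightsquigarrow0$. So $N=N_n$ for $n=\dim S_T$, and $N$ is closed. A simulation into a DATS sends each $\rightsquigarrow$-path from $0$ to a $\rightsquigarrow$-path from $0$, which by determinism stays at $0$. It thus vanishes on $N$, and Lemma 2 applies. ∎

### 3.4 Removing non-rational eigenvalues

**Lemma 4.** *Let $T$ be a DATS, and write $W=W_T$ and $f=f_T$. Factor the characteristic polynomial of $f$ over $\mathbb Q$ as $pq$, where $p$ has no rational root and $q$ has only rational roots. Then*

$$K=\ker p(f)\subseteq W$$

*is computable, and $T\to T/K$ is a $\mathbb Q$-DATS-reflection.*

*Proof.* The rational root test finds $p$ and $q$. The only $\rightsquigarrow$-successor of $k\in K$ is $f(k)$, which lies in $K$. So $K$ is closed, and $T/K$ is a DATS by Lemma 2.

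*The spectrum is rational.* Suppose $\pi x\rightsquigarrow z$ in $T/K$. Then $x+k\rightsquigarrow x'$ for some $k\in K$ and some $x'$ with $\pi x'=z$. Subtracting $k\rightsquigarrow f(k)$ gives

$$x\rightsquigarrow x'-f(k),\qquad \pi(x'-f(k))=z .$$

Thus every path from $\pi x$ lifts to a path from $x$. Hence $W_{T/K}=\pi(W)$, and $f_{T/K}\circ\pi=\pi\circ f$ on $W$. By Cayley–Hamilton, $q(f)W\subseteq K$, so $q(f_{T/K})=0$. Every eigenvalue of $f_{T/K}$ is therefore a root of $q$.

*The quotient is universal.* Let $s:T\to U$ be a simulation into a $\mathbb Q$-DATS. It preserves infinite $\rightsquigarrow$-paths, so $s(W)\subseteq W_U$ and $s\circ f=f_U\circ s$ on $W$. Consequently

$$p(f_U)\,s(K)=s\big(p(f)K\big)=0 .$$

No eigenvalue of $f_U$ is a root of $p$, so $p(f_U)$ is invertible. Thus $s(K)=0$, and Lemma 2 applies. ∎

Composing Lemmas 1, 3 and 4 proves Theorem 1.

Although we do not need it later, Lemma 4 also explains Algorithm 1 of [16]. That algorithm starts from a deterministic linear system and repeats two steps while the spectrum is not rational. The first step is, up to isomorphism, the quotient by the common kernel of the functionals

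$$E=\{\varphi:S_T\to\mathbb Q\ \text{ linear}\ :\ \varphi\circ(f-\lambda)^r=0\text{ on }W\text{ for some }\lambda\in\mathbb Q,\ r\ge1\}.$$

The second step is determinization.

**Corollary 1.** *Algorithm 1 of [16] returns the reflection $T/K$, up to isomorphism, after at most one iteration.*

*Proof.* If the spectrum is already rational, then $K=0$ and there is no iteration. Otherwise, use the primary decomposition to write $S_T=K\oplus\bigoplus_\lambda W_\lambda\oplus C$. Here the $W_\lambda$ are the generalized eigenspaces of $f$ for rational $\lambda$, and $C$ is a complement of $W$.

Each $\varphi\in E$ vanishes on $K$, since $f-\lambda$ is invertible on $K$. Conversely, $E$ contains every functional that vanishes on all summands except one $W_\lambda$, or on all except $C$. So the common kernel of $E$ is $K$, and the first step yields $T/K$. This system is deterministic and has rational spectrum. The second step therefore changes nothing, and the loop exits. ∎

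## 4 Asymptotic analysis without closed forms

**Theorem 2.** *Let $G$ be an LIA formula in $n$ variables, and let $A\in\mathbb Q^{n\times n}$ have integer spectrum. One can compute $P\ge1$ and LIA formulas $H_0,\dots,H_{P-1}$ such that, for each $x\in\mathbb Z^n$ and all sufficiently large $k$ (depending on $x$),*

$$G(A^kx)\iff H_{k\bmod P}(x).$$

*In particular, $\bigwedge_iH_i$ defines the integer states $x$ for which $G(A^kx)$ holds for all but finitely many $k$.*

The periodic sequence $(H_{k\bmod P})_k$ is called a *characteristic sequence* in [16]. We find one power $A^P$ along whose orbits every atom is eventually constant.

### Inequalities

**Lemma 5.** *Let $B\in\mathbb Q^{n\times n}$ have non-negative integer eigenvalues. List the nonzero ones, with multiplicity, as $\mu_2\le\dots\le\mu_r$, and put $\mu_1=1$. For an affine function $t:\mathbb Q^n\to\mathbb Q$, define*

$$t_1=t\circ B^n,\qquad t_{j+1}=t_j\circ B-\mu_jt_j\quad(1\le j\le r).$$

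*For each $y\in\mathbb Q^n$ and all large $k$, the sign of $t(B^ky)$ is that of the last nonzero entry of $(t_1(y),\dots,t_r(y))$, or zero if there is none.*

*Proof.* Let $\ell$ be the linear part of $t$. The first difference removes the constant term, so $t_{r+1}=\ell\circ B^n\prod_{j=1}^r(B-\mu_j)$. This is zero by Cayley–Hamilton.

Put $u_j(k)=t_j(B^ky)/\mu_j^k$. Then $u_r$ is constant, and for $j<r$,

$$u_j(k+1)-u_j(k)=\frac1{\mu_j}\Big(\frac{\mu_{j+1}}{\mu_j}\Big)^{k}u_{j+1}(k).\tag{1}$$

Let $i$ be the last index with $u_i(0)=t_i(y)\ne0$, or $i=0$ if there is none. Descending from $r$, equation (1) shows that $u_j$ is identically zero for $j>i$. Since $u_1(k)=t(B^{k+n}y)$, this settles the case $i=0$.

If $i\ge1$, then $u_i$ is a nonzero constant, and by symmetry we may assume it is positive. The coefficient in (1) is at least $1/\mu_j$. So whenever $u_{j+1}$ is eventually bounded below by a positive constant, $u_j$ tends to $+\infty$. Descending from $i$, we find that $u_1$ is eventually positive. ∎

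Thus the eventual truth value of $t(B^ky)\ge0$ is that of

$$\mathrm{Lex}_t(y)\ :=\ \bigwedge_{j=1}^r\Big(t_j(y)\ge0\ \lor\bigvee_{j<i\le r}t_i(y)\ne0\Big).$$

### Divisibility atoms

**Lemma 6.** *Let $A\in\mathbb Q^{n\times n}$ have integer spectrum, and let $m$ be a positive integer. One can compute an even $P\ge2$ such that $A^{k+P}-A^k\in m\mathbb Z^{n\times n}$ for all $k\ge P$.*

*Proof.* The characteristic polynomial $c$ of $A$ is monic with integer coefficients. Let $D$ be a common denominator of the entries of $I,A,\dots,A^{n-1}$. In the finite ring $\mathbb Z[X]/(c,Dm)$, find $0\le a<b$ with $X^a=X^b$, and put $P=2b(b-a)$.

For $k\ge P$ we have $X^{k+P}=X^k$ in this ring. So the remainder of $X^{k+P}-X^k$ on division by $c$ is $Dm\,h$, for some $h\in\mathbb Z[X]$ of degree less than $n$. By Cayley–Hamilton, $A^{k+P}-A^k=m\cdot Dh(A)$, and $Dh(A)$ is integral. ∎

### The characteristic sequence

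*Proof of Theorem 2.* Eliminate quantifiers from $G(y)$ and conjoin the atoms $1\mid y_1,\dots,1\mid y_n$. Evaluate atoms at rational points, reading $d\mid t$ as $t\in d\mathbb Z$. The resulting Boolean combination $G'$ agrees with $G$ on all of $\mathbb Q^n$.

Let $m$ be the product of the moduli in $G'$, take $P$ from Lemma 6, and put $B=A^P$. Since $P$ is even, Lemma 5 applies to $B$. For $0\le i<P$, obtain $H_i(x)$ from $G'$ by the replacements

$$t\ge0\ \longmapsto\ \mathrm{Lex}_t(A^ix),\qquad\qquad d\mid t\ \longmapsto\ d\mid t(A^{P+i}x).$$

Clearing denominators, and scaling the moduli accordingly, makes $H_i$ an LIA formula.

Fix $x\in\mathbb Z^n$ and let $k=jP+i$. Since $A^kx=B^j(A^ix)$, each inequality at $A^kx$ agrees with its replacement for large $j$, by Lemma 5. For $j\ge1$, Lemma 6 gives $A^kx-A^{P+i}x\in m\mathbb Z^n$, so each divisibility atom agrees with its replacement too. There are finitely many atoms and residues $i$, so one threshold works for all of them. ∎

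**Remark 1 (rational initial states).** Theorem 2 of [16] is printed with $x\in\mathbb Q^n$. However, that paper defines satisfaction only for integer valuations, and its sign analysis and its application use integer $x$. Some restriction is necessary.

Take $A=(2)$ and $G=(1\mid x)$. Then $G(A^kx)$ eventually holds for $x=2^{-j}$ and never holds for $x=3^{-j}$, where $j\ge1$. No LIA formula holds at either point. Evaluating atoms at rational points does not help, because any finite set of atoms takes the same truth values at $2^{-j}$ and $3^{-j}$ for large $j$.

With atoms evaluated in that way, our proof does cover $\frac1M\mathbb Z^n$ for any fixed positive integer $M$: replace $m$ by $Mm$. It also covers all of $\mathbb Q^n$ when the guard is a Boolean combination of inequalities read over $\mathbb Q$: omit the atoms $1\mid y_i$.

## 5 The conditional termination analysis

We combine the two theorems along the lines of [16, Section 5]. Let $F$ be a transition formula, and let $\operatorname{dom}F$ be the set of states that have a successor. Let $s:F\to U$ be the $\mathbb Q$-DATS-reflection of $F$.

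Say that $v\in\mathbb Z^n$ **persists** if $U$ has an infinite run from $s(v)$ that eventually stays in $s(\operatorname{dom}F)$. This is a variant of the condition $\mathrm{SAT}^\infty$ in the appendix of [16].

**Lemma 7.** *One can compute an LIA formula defining the persistent states.*

*Proof.* If $F$ is unsatisfiable, no state persists. Otherwise put $g=f_{\hat U}$ and $h(v)=(s(v),1)$. By Section 2.2, $g$ has rational spectrum. A state $v$ persists exactly when $h(v)\in W_{\hat U}$ and $g^kh(v)\in h(\operatorname{dom}F)$ for all large $k$.

Let $Z$ be the sum of the generalized eigenspaces of $g$ for integer eigenvalues. We claim that $h(v)\in Z$ whenever $v$ persists. All but finitely many points of the orbit of $h(v)$ lie in the finitely generated group $s(\mathbb Z^n)\times\mathbb Z$. So the additive group $\Gamma$ generated by the orbit is finitely generated. Being torsion-free, it has a $\mathbb Z$-basis, which is also a basis of its rational span. Since $g\Gamma\subseteq\Gamma$, the restriction of $g$ to that span has an integer matrix. Its eigenvalues are rational roots of a monic integer polynomial, hence integers. Thus $h(v)\in\Gamma\subseteq Z$.

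Choose a linear map $e:S_U\times\mathbb Q\to\mathbb Q^{\dim Z}$ that is bijective on $Z$, scaled so that $e\circ h$ has integer coefficients. Let $A$ be the matrix with $A\circ e=e\circ g$ on $Z$. It has integer spectrum. Put

$$G(w)\ :=\ \exists x,x'.\ F(x,x')\land h(x)\in Z\land w=e(h(x)),$$

where membership in $Z$ is written as a system of linear equations. For $z\in Z$, the formula $G(e(z))$ holds exactly when $z\in h(\operatorname{dom}F)$. Apply Theorem 2 to $G$ and $A$. Then $v$ persists if and only if

$$h(v)\in Z\ \land\ \bigwedge_iH_i\big(e(h(v))\big).\qquad∎$$

Let $\mathit{mp}(F)$ be the negation of this formula. This is the *mortal precondition* of [16, Algorithm 2].

**Theorem 3.** *No state satisfying $\mathit{mp}(F)$ starts an infinite run of $F$. Moreover, if $F_1$ and $F_2$ are transition formulas over the same variables and $F_1\models F_2$, then $\mathit{mp}(F_2)\models\mathit{mp}(F_1)$.*

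*Proof.* An infinite run of $F$ lies in $\operatorname{dom}F$, so its image under $s$ shows that its first state persists.

For monotonicity, let $s_i:F_i\to U_i$ be the reflections. The map $s_2$ is also a simulation from $F_1$, so $s_2=\sigma\circ s_1$ for a simulation $\sigma:U_1\to U_2$. Now $\sigma$ carries runs from $s_1(v)$ to runs from $s_2(v)$, and it carries $s_1(\operatorname{dom}F_1)$ into $s_2(\operatorname{dom}F_2)$. Every state that persists for $F_1$ therefore persists for $F_2$. ∎

## 6 Related work

*Linear abstractions.* Theorems 1–3 are due to Zhu and Kincaid [16], as is the order of the three reflections. We know of no earlier alternative proof of Theorem 1. Our Lemma 3 is the counterpart, in the state space, of their greatest fixpoint on functionals.

The main saving comes from Lemma 4. The argument in [16] allows for the spectral step to destroy determinism, and so it iterates. Corollary 1 shows that this never happens. In addition, the invertibility of $p(f_U)$ replaces the construction of a basis of generalized eigenvectors, and the difference relation removes the need to undo homogenization.

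Reflections of total linear systems, for periodic rational spectrum, were obtained earlier by Kincaid, Breck, Cyphert and Reps [10]. Cyphert and Kincaid [6] later developed reflections for polynomial transition ideals. Kincaid and Zhu [17] present the DATS abstraction as an instance of a general categorical framework.

*Linear relations and quotients.* The chains $N_i$ and $D_i$ are the classical Wong sequences of a matrix pencil [15, 2]. A full structure theory of finite-dimensional linear relations is available [3], although we do not use it. Quotienting a loop by a subspace is also a tool in recent work of Karimov, Ouaknine and Worrell [9], which includes a deterministic quotient, and of Genaim [8]. Those papers address decision problems for loops given by conjunctions of linear constraints.

*Termination of linear loops.* The analysis of eventual signs goes back to Tiwari [14] and Braverman [4]. Frohn and Giesl [7], like [16], square the update to remove negative eigenvalues and then compare the dominant terms of closed forms. We keep the even power, and the use of periodicity modulo an integer from [16], but we need no closed forms.

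Lemma 5 combines two known ideas. Its partial products $\prod_j(B-\mu_j)$ are those of Putzer's method [12]. Its descent, in which each positive sequence drives the next one to infinity, is the argument behind nested and multiphase ranking functions [11, 1]. Successive differences and rescaling by an eigenvalue are also used in [9].
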